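\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\xc}{\operatorname{xc}}

\title{Fine-Grained Complexity and Linear Programming Formulations of the Oredango Puzzle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pencil puzzle Oredango is known to be ASP-complete with skewers of length at most one.
We show that, under the Exponential Time Hypothesis, long skewers make it strictly harder.
The optimal running time on $n\times n$ boards is then $2^{\Theta(n\log n)}$, whereas $2^{O(n)}$ suffices for skewers of bounded length.
For a fixed number $m\ge 9$ of rows, the puzzle is solvable in time $O(n^{m+1})$, and the Strong Exponential Time Hypothesis rules out time $O(n^{m-7-\varepsilon})$.
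Next, using a recent theorem of Pelleriti and Pokutta and no complexity assumption, we show that an exact linear description of the convex hull of the solutions of an $n\times n$ board, with extra variables allowed, has worst-case size $2^{\Theta(n\log n)}$.
All the lower bounds hold for boards without empty cells.
\end{abstract}

\section{Introduction}\label{sec:intro}

{\it Oredango} is a pencil puzzle by Kanaiboshi that appeared in the magazine {\it Nikoli} in 2023.
Takahata, Minamikawa, and Okuno \cite{TMO} proved that it is NP- and ASP-complete, and wrote it as a 0-1 integer program.
We ask how far each of these results can be taken.
Our first aim is to find the time that Oredango requires as a function of the height, the width, and the skewer length.
Our second aim is to find how many inequalities are needed to turn the integer program into an exact linear program.

An instance, or {\it board}, is a grid with $m$ rows and $n$ columns in which some cells contain a circle.
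The circles are partitioned into {\it skewers}.
A skewer is a sequence of distinct circles in which consecutive cells share a side or a corner.
Its {\it length} is the number of its circles minus one, so an isolated circle is a skewer of length zero.
As in \cite{TMO}, two diagonal steps may cross.
A skewer may carry one nonnegative integer.
A {\it solution} colors each circle black ($1$) or white ($0$), subject to four rules:
\begin{enumerate}
\item[(a)] A skewer that carries an integer has exactly that many black circles.
\item[(b)] No three consecutive circles of a skewer have the same color.
\item[(c)] No three consecutive circles of a row have the same color.
\item[(d)] No three consecutive circles of a column have the same color.
\end{enumerate}
Empty cells are ignored in (c) and (d). We call a board {\it full} if it has no empty cell.

Hardness results for puzzles are surveyed by Hearn and Demaine \cite{HD} and by Uehara \cite{Uehara}.
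Yato and Seta \cite{YS} developed the theory of ASP-completeness and applied it to Sudoku, and Ruangwises \cite{Ruangwises} proved NP-completeness of the related puzzle Nondango.
For Oredango, the following problem was considered in \cite{TMO} for each fixed $t\ge0$.
The case $t=0$ is the ordinary decision problem.
\begin{quote}
Oredango $t$-another decision problem\\
\textbf{Instance:} A board and $t$ distinct solutions of it\\
\textbf{Question:} Does the board have a further solution?
\end{quote}
The reduction in \cite{TMO} uses skewers of length at most one, and turns a formula of size $N$ into a board with $O(N)$ rows and columns.
Under the Exponential Time Hypothesis (ETH), this gives the lower bound $2^{\Omega(n)}$ for $n\times n$ boards.
We know of no stronger earlier bound for Oredango.
We show that each row can hold about $\log\ell$ bits, instead of a constant number, when skewers of length $\ell$ are allowed, and that this is best possible.

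Logarithms are to base two, and $c_0$ denotes a sufficiently large absolute constant.
An integer function $g(n)$ is {\it admissible} if it is computable in time polynomial in $n$, and if $c_0\le g(n)\le n$ and $g(n+1)\le 2g(n)$ for all large $n$.
ETH and its strong version (SETH) are recalled in Section~\ref{sec:proof}.

\begin{thm}\label{th:main}
For every fixed $t\ge0$, the Oredango $t$-another decision problem has the following properties.
\begin{enumerate}
\item[{\rm(i)}] On $m\times n$ boards with skewers of length at most $\ell$, it is solvable in time $m^{O(1)}\,n\,(8\lambda)^m$, where $\lambda=\min\{\ell+2,\,n+1\}$.
\item[{\rm(ii)}] Under ETH, there is $\delta>0$ with the following property.
Let $m=m(n)$ and $\ell=\ell(n)$ be admissible, with $(m\log\ell)/\log n\to\infty$.
Then the problem is not solvable in time $O(\ell^{\delta m})$ on full $m\times n$ boards with skewers of length at most $\ell$.
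\item[{\rm(iii)}] Under SETH, for every fixed $m\ge9$ and $\varepsilon>0$, it is not solvable in time $O(n^{m-7-\varepsilon})$ on full $m\times n$ boards with skewers of unrestricted length.
\end{enumerate}
\end{thm}

Parts (i) and (ii) match up to the constant in the exponent.
With $m=\ell=n$, they show that the optimal time for unrestricted $n\times n$ boards is $2^{\Theta(n\log n)}$ under ETH.
Some growth condition is natural in (ii), since the algorithm in (i) is polynomial when $m\log\ell=O(\log n)$.
For fixed $m\ge 9$, parts (i) and (iii) place the optimal exponent of $n$ between $m-7$ and $m+1$ under SETH.

Next, we turn to the integer program.
For a board $I$, let $P(I)$ be the convex hull of its solutions.
The {\it extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system, with any number of variables and equations, whose feasible set has $P$ as an affine image.
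The lower bound below combines our construction with a theorem of Pelleriti and Pokutta \cite{PP} on stable set polytopes.

\begin{thm}\label{th:lp}
Every $m\times n$ board $I$ with skewers of length at most $\ell$ satisfies $\xc(P(I))\le n(8\lambda)^m$, where $\lambda=\min\{\ell+2,\,n+1\}$.
Conversely, there is $\gamma>0$ such that, whenever $c_0\le m\le n$ and $c_0\le\ell\le n$, some full board of this kind satisfies $\xc(P(I))\ge\ell^{\gamma m}$.
In particular, the maximum of $\xc(P(I))$ over all $n\times n$ boards is $2^{\Theta(n\log n)}$.
\end{thm}

Several general techniques in our proofs come from earlier work.
Lower bounds of the form $2^{\Omega(n\log n)}$ were studied systematically by Lokshtanov, Marx, and Saurabh \cite{LMS}.
Splitting the variables into a fixed number of groups is standard under SETH; see P\u{a}tra\c{s}cu and Williams \cite{PW}.
Packing many Boolean values into one large value and routing them through a network goes back to Marx \cite{Marx}, and Curticapean, D\"oring, Neuen, and Wang \cite{CDNW} did this with Bene\v{s} networks \cite{Benes}.
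Our contribution is to realize such values by skewers, using a constant number of rows per value in (ii) and a single row per value, plus seven rows in total, in (iii).

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

A CNF formula has {\it size at most $N$} if it has at most $N$ variables and at most $N$ clauses.
Clauses are nonempty, and in a 3-CNF formula they have at most three literals.
By the sparsification lemma \cite{IPZ}, ETH is equivalent to the existence of $\eta>0$ such that satisfiability of 3-CNF formulas of size at most $N$ cannot be decided in time $O(2^{\eta N})$.
SETH \cite{IP} states that for every $\varepsilon>0$ there is $r$ such that $r$-SAT with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.

We say that a board {\it encodes} a formula $\varphi$ if some affine map sends its solutions bijectively onto the satisfying assignments of $\varphi$.
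All our lower bounds follow from two reductions.

\begin{prop}\label{pr:general}
There is a constant $c>0$ with the following property.
Given $c_0\le m\le n$, $c_0\le\ell\le n$, and a 3-CNF formula $\varphi$ of size at most $c\,m\log\ell$, one can construct in time $n^{O(1)}$ a full $m\times n$ board that encodes $\varphi$ and whose skewers have length at most $\ell$.
\end{prop}

\begin{prop}\label{pr:rows}
Fix $K\ge2$.
Given a CNF formula $\varphi$ with $N$ variables and $M\ge1$ clauses, one can construct in time $2^{N/K}(N+M)^{O(1)}$ a full board that encodes $\varphi$ and has $K+7$ rows and $O(M2^{N/K})$ columns.
\end{prop}

In both constructions, the solution that corresponds to a given satisfying assignment can be computed within the same time bound.

\subsection{Idea of the Proof}

Suppose that the colors in the middle of a long skewer are forced.
By rule (a), every additional black circle at one end must be paid for at the other end.
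The skewer therefore transmits an integer, although it is only one cell wide.
To use this, we have to solve three problems.
\begin{enumerate}
\item[P1:] The circles of a long skewer cannot have integers of their own.
Their colors must be forced in another way, even when many skewers run in adjacent rows and cross each other.
\item[P2:] Rule (a) is linear, but we need arbitrary relations between the transmitted integers.
\item[P3:] The bits of these integers must be regrouped as the formula requires, within $n$ columns and with skewers of length at most $\ell$.
\end{enumerate}
We use one gadget for each problem.
\begin{enumerate}
\item[G1:] The {\it tile} forces a periodic background through which skewers can be routed.
\item[G2:] The {\it gate} is a row of tiles that selects one entry of a list of integer vectors.
\item[G3:] The {\it router} is a network of gates that permutes bits.
\end{enumerate}

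\subsection{Arrangement of components in gadget G1}

Let $f(h)=\lfloor h/2\rfloor \bmod 2$, so that $f$ has period four and takes the values $0,0,1,1$ at $0,1,2,3$.
We have $f(h+2)\ne f(h)$ for all $h$, and $f(h+1)=f(h)$ exactly when $h$ is even.
The first fact implies the following.
\begin{quote}
$(*)$ If $h_2-h_1$ and $h_3-h_2$ are each $1$ or $2$ modulo $4$, then $f(h_1)$, $f(h_2)$, $f(h_3)$ are not all equal.
\end{quote}

A {\it tile with $k$ tracks} consists of the cells $(x,y)$ with $0\le x\le10$ and $0\le y\le k+3$, where $x$ increases to the right and $y$ increases upward.
Every cell contains a circle.
Our boards are rectangular arrays of tiles.
A horizontal line of tiles is a {\it band}, and a vertical line of tiles is a {\it round}.
Either there is only one band, or $k=7$.

The six cells $(x,0)$ with $x$ even are {\it variable cells}.
Every other cell $(x,y)$ has the {\it background color} $f(x+y)$.
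We write the color of a variable cell as $f(x-1+s_x)$, and call $s_x\in\{0,1\}$ its {\it state}.
With background colors elsewhere, and with $\overline{s}=1-s$, row $0$ reads
\begin{equation}\label{eq:row}
\overline{s_0},\ 0,\ s_2,\ 1,\ \overline{s_4},\ 0,\ s_6,\ 1,\ \overline{s_8},\ 0,\ s_{10}.
\end{equation}

The long skewers are called {\it wires}.
A wire enters a tile at a cell $(0,y)$ with $1\le y\le k$, and is then said to be on {\it track} $y$.
Tracks may be vacant.
The standard route on track $y$ is
\[
(0,y),\ (1,y),\ \ldots,\ (8,y),\ (9,y+1),\ (10,y+1).
\]
From $(10,y+1)$, a wire always continues to the cell $(0,y)$ of the next tile.
Each tile has at most one of the following modifications; see Figure~\ref{fig:tile}.
\begin{description}
\item[Start, End.] A wire starts at $(5,y)$ on a vacant track, or the wire on track $y$ ends at $(5,y)$.
Every wire starts and ends in this way.
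\item[Swap$(y)$, $1\le y<k$.] Choose $p\in\{6,7\}$ with $p+y$ odd.
Between columns $p$ and $p+1$, a wire on track $y$ steps diagonally up, and a wire on track $y+1$ steps diagonally down.
Between columns $p+1$ and $p+2$, all wires step diagonally up.
All other steps inside the tile are horizontal.
\item[Dip$(a,b)$, $(a,b)\in\{(1,3),(3,5),(3,7)\}$.] The wire on track $1$ goes from $(a,1)$ to $(b,1)$ through $(a,0),(a+1,0),\ldots,(b,0)$.
\item[Up, Down.] These need $k=7$ and modify two vertically adjacent tiles.
We mark the cells of the upper tile with $+$.
In Up, track $1$ of the upper tile is vacant, and the wire on track $7$ of the lower tile moves to it through
\[
(5,7),\ (5,8),\ (5,9),\ (5,10),\ (5,0)^+,\ (5,1)^+.
\]
In Down, track $7$ of the lower tile is vacant, and the wire on track $1$ of the upper tile moves to it through
\[
(5,1)^+,\ (5,0)^+,\ (5,10),\ (5,9),\ (5,8),\ (6,7).
\]
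\end{description}
These routes are pairwise disjoint.
Every non-variable cell outside the wires is an isolated circle whose integer is its background color.
We call such a cell {\it given}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.52]
\draw[gray] (-0.5,-0.5) rectangle (10.5,6.5);
\draw[gray] (10.5,-0.5) rectangle (21.5,6.5);
\draw[line width=0.6mm] (0,1)--(3,1)--(3,0)--(7,0)--(7,1)--(8,1)--(9,2)--(10,2)--(11,1)--(17,1)--(18,2)--(19,3)--(21,3);
\draw[line width=0.6mm] (0,2)--(8,2)--(9,3)--(10,3)--(11,2)--(17,2)--(18,1)--(19,2)--(21,2);
\draw[line width=0.6mm] (0,3)--(8,3)--(9,4)--(10,4)--(11,3)--(18,3)--(19,4)--(21,4);
\foreach \sh in {0,11}{
 \foreach \x in {0,...,10}{
  \node at (\x+\sh,-1) {\scriptsize $\x$};
  \foreach \y in {0,...,6}{
   \pgfmathtruncatemacro{\shadeval}{80*mod(floor((\x+\y)/2),2)}
   \filldraw[fill=black!\shadeval] (\x+\sh,\y) circle (0.27);
  }
 }
 \foreach \x in {0,2,...,10}{
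  \filldraw[fill=black!15] (\x+\sh,0) circle (0.33);
  \node at (\x+\sh,0) {\tiny ?};
 }
}
\foreach \y in {0,...,6}{\node at (-1,\y) {\scriptsize $\y$};}
\end{tikzpicture}
\caption{Tiles with $k=3$, showing Dip$(3,7)$ (left) and Swap$(1)$ (right). Variable cells are marked with ``?'', and integers are omitted.}
\label{fig:tile}
\end{figure}

\begin{lem}\label{lem:tile}
A coloring that respects the given cells satisfies {\rm(c)}, {\rm(d)}, and rule {\rm(b)} on the wires if and only if every non-variable cell has its background color and every tile satisfies
\begin{equation}\label{eq:mono}
s_0\le s_2\le\cdots\le s_{10},\qquad s_{10}\ge s_0',
\end{equation}
where $s_0'$ is the first state of the next tile in the band, if there is one.
\end{lem}

\begin{proof}
We first show that the rules force the background.
In rows $k+2$ and $k+3$, all cells are given, except $(5,9)$ and $(5,10)$ in Up and Down.
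There, the given cells $(3,9),(4,9)$ and $(6,10),(7,10)$ are white.
So (c) forces both exceptions to be black, which is their background color.

We treat the remaining non-variable cells of a band by induction, column by column from the left, and from top to bottom within a column.
Let $(x,y)$ be such a cell.
If it is not given, it lies on a wire.
In each case below, we find two earlier cells that form a consecutive triple with $(x,y)$ and both have color $1-f(x+y)$.
\begin{itemize}
\item If $x+y$ is odd, take $(x,y+1)$ and $(x,y+2)$, and use (d). This case includes all non-variable cells of row $0$.
\item If $x+y$ is even and $x\ge2$, take $(x-2,y)$ and $(x-1,y)$, and use (c).
\item If $x+y$ is even and $x\le1$, the wire passes through $(9,y+1)$ and $(10,y+1)$ of the previous tile, and then through $(0,y)$ and $(1,y)$.
These four cells have background colors $f(y-2),f(y-1),f(y),f(y+1)$.
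Take the two predecessors of $(x,y)$ on the wire, and use (b).
\end{itemize}
Hence $(x,y)$ has color $f(x+y)$.

Now assume that all non-variable cells have their background colors.
By \eqref{eq:row}, rule (c) in row $0$ of a tile is equivalent to $s_0\le\cdots\le s_{10}$.
At the border of two tiles, row $0$ reads $0,s_{10},\overline{s_0'},0$, so there (c) is equivalent to $s_{10}\ge s_0'$.
It remains to show that \eqref{eq:mono} implies all the other conditions.

In a row $y\ge1$, the value $x+y$ increases by $1$ inside a tile and by $2$ modulo $4$ at a border.
So (c) holds by $(*)$.
The same argument proves (d) for odd $x$, since $k=7$ when there are several bands.
For even $x$, the arguments of $f$ in a column, read upward modulo $4$, are
\[
x-1+s_x,\ \ x+1,\ \ x+2,\ \ \ldots,\ \ x+k+3,
\]
followed by $x+11+s_x^+$ if there is a band above.
All increments are $1$ or $2$, so (d) holds by $(*)$.

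Along a wire, every step joins two non-variable cells and increases $x+y$ by $1$ or $2$ modulo $4$, with three kinds of exception.
By $(*)$, it suffices to check (b) for the triples that contain an exceptional step.
\begin{itemize}
\item Around the downward step of Swap$(y)$, the values of $x+y$ are $h-1,h,h,h+2$, where $h=p+y+1$ is even.
The steps before and after it both change the color.
\item In a dip, both vertical steps change the color, because $a$ and $b$ are odd.
Every other triple that meets row $0$ consists of consecutive cells of that row, where (c) holds.
\item In Down, the colors from $(4,1)^+$ to $(7,7)$ are $0,1,0,1,1,0,0,1$.
\end{itemize}
None of these triples is monochromatic.
\end{proof}

\subsection{Arrangement of components in gadget G2}

A {\it gate} is a run of consecutive tiles in one band that has a vacant track.
It is specified by wires $W_1,\ldots,W_r$ of that band and by a list $v^1,\ldots,v^q\in\mathbb{Z}^r$, where $q\ge1$ and repetitions are allowed.
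Put $v^0=0$.

The first tile of the gate starts a new wire, the {\it check wire}, and the last tile ends it.
In between, we do the following for $j=1,\ldots,q$.
\begin{enumerate}
\item For each $i$, let $d=v^j_i-v^{j-1}_i$.
If $d>0$, apply Dip$(3,5)$ to $W_i$ exactly $d$ times.
If $d<0$, apply Dip$(1,3)$ to $W_i$ exactly $-d$ times.
\item Apply Dip$(3,7)$ to the check wire. We call this tile {\it mark $j$}.
\end{enumerate}
Before each dip, at most $k-1$ swaps bring the required wire to track $1$.
The number of tiles in the gate is therefore
\begin{equation}\label{eq:length}
O\Bigl(kq+k\sum_{j=1}^q\lVert v^j-v^{j-1}\rVert_1\Bigr).
\end{equation}

Distinct gates use distinct tiles, and dips occur only inside gates.
We complete the board as follows.
\begin{itemize}
\item For two consecutive tiles of the same gate, the cell $(10,0)$ of the first and the cell $(0,0)$ of the second form a skewer with integer $1$, called a {\it link}.
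\item A variable cell of a gate that is in no wire or link is an isolated circle without an integer.
A variable cell outside all gates is an isolated circle whose integer forces state $0$.
\item The integer of a check wire is $q+1$ plus the number of its cells with black background color.
\item Every other wire is a {\it data wire}.
Its integer is the number of black circles it has when its variable cells have state $1$ and its other cells have their background colors.
\end{itemize}

\begin{lem}\label{lem:gate}
The solutions of the board correspond bijectively to the ways of choosing one index $j$ in each gate so that, for each data wire, its entries in the chosen vectors $v^j$ sum to zero.
The indicator of each index of each gate is an affine function of the colors.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:tile}, we need only consider the states, subject to \eqref{eq:mono} and rule (a).
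A link says $s_{10}+\overline{s_0'}=1$, that is, $s_{10}=s_0'$.
Thus the links and \eqref{eq:mono} say, inside a gate, that the states are nondecreasing along the whole gate.

Let $z_j$ be the value of $s_6-s_4$ in mark $j$.
This is an affine function of the colors.
The variable cells of mark $j$ give the check wire $\overline{s_4}+s_6=1+z_j$ black circles, so its integer says $\sum_j z_j=1$.
Hence exactly $q$ state sequences are possible in the gate.
In the $j$-th, the states change from $0$ to $1$ between $s_4$ and $s_6$ of mark $j$.
Each of them begins with $0$ and ends with $1$.
So the inequalities $s_{10}\ge s_0'$ hold at both ends of the gate, whatever the neighboring states are.
All other inequalities in \eqref{eq:mono} outside the gates involve only states $0$.

Fix the $j$-th sequence.
Compared with state $1$, state $0$ gives one more black circle in Dip$(3,5)$ and one fewer in Dip$(1,3)$.
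The dips of $W_i$ before mark $j$ have state $0$, and the later ones have state $1$.
So the gate changes the count of $W_i$ by
\[
\sum_{j'=1}^{j}\bigl(v^{j'}_i-v^{j'-1}_i\bigr)=v^j_i .
\]
Rule (a) for a data wire says that these changes sum to zero.
\end{proof}

In particular, suppose that a data wire takes part in exactly two gates, with entry $u$ in the first and $-u'$ in the second.
Then its constraint is $u=u'$, and we say that the wire {\it carries} $u$.

\subsection{Arrangement of components in gadget G3}

In this subsection $k=7$, and $w\ge1$ is an integer.
A {\it word} is an ordered list of $w$ labeled bits.
Its value is an integer in $[0,2^w)$, carried by one wire.
Between operations, every band holds two words.
We use three operations, and pad them with unmodified tiles so that all bands follow a common timetable.

\medskip
\noindent\textbf{Repacking.}
A band can rearrange its $2w$ bits into two new words in any prescribed way.
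It starts two new wires and applies a gate whose list has one vector $(-u_1,-u_2,u_1',u_2')$ for each pair $(u_1,u_2)$ of old values, where $(u_1',u_2')$ are the resulting new values.
It then ends the two old wires.
This uses five tracks, including the check wire, and $O(2^{3w})$ rounds by \eqref{eq:length}.
Fix $L=\Theta(2^{3w})$ so that every repacking fits into $L$ rounds.
All bands will repack in the same rounds.

\medskip
\noindent\textbf{Exchanging.}
Two adjacent bands can exchange prescribed words in $O(1)$ rounds.
Swaps bring the word of the lower band to track $7$ and vacate track $1$ of the upper band, and we apply Up.
Further swaps bring the word of the upper band to track $1$, and we apply Down.

\medskip
\noindent\textbf{Permuting.}
The $2B$ words of $B$ consecutive bands can be permuted arbitrarily in $O(B)$ rounds.
Give positions $2i-1$ and $2i$ to the words of band $i$.
Odd-even transposition sort \cite[Section~5.3.4]{Knuth} realizes any permutation in $2B$ steps, each consisting of disjoint transpositions of adjacent positions.
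A transposition inside a band is only a renaming.
The transpositions between bands $i$ and $i+1$ are exchanges, which we perform first for all odd $i$ and then for all even $i$.
To keep the wires short, we insert the identity repacking after every $L$ steps.
This adds at most $L\lfloor 2B/L\rfloor\le2B$ rounds.

\begin{lem}\label{lem:route}
Let $B$ be a power of two.
Any prescribed rearrangement of the $2wB$ bits held by $B$ consecutive bands can be realized in $O(B+L\log(2B))$ rounds.
The construction begins and ends with a repacking, and consecutive repackings are $O(L)$ rounds apart.
\end{lem}

\begin{proof}
We use the recursion of Bene\v{s} \cite{Benes}.
For $B=1$, one repacking suffices.
For $B>1$, form a bipartite multigraph with one copy of the bands on each side, and with one edge for each bit, from its present band to its destination band.
This graph is $2w$-regular.
Color the edges alternately red and blue along an Euler tour of each component.
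The tours have even length, so every vertex meets exactly $w$ edges of each color.
We proceed as follows.
\begin{enumerate}
\item Each band repacks its bits into one red word and one blue word.
\item We permute the words so that the red ones are in the lower $B/2$ bands and the blue ones are in the upper $B/2$ bands.
\item Recursively, the lower half rearranges its bits so that the $w$ red bits with a common destination form one word.
The upper half does the same with the blue bits in the same rounds.
\item We permute the words so that each reaches its destination band.
\item Each band repacks its bits into the prescribed order.
\end{enumerate}
The number $T(B)$ of rounds satisfies $T(1)=L$ and $T(B)\le T(B/2)+O(B+L)$, which gives the stated bound.
Each permutation is preceded and followed by a repacking, and contains one after every $L$ steps.
This proves the last claim.
\end{proof}

Note that the lengths of the permutations decrease geometrically.
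The depth $\log B$ of the recursion therefore multiplies only $L$, and not $B$.
This is why no logarithmic factor is lost in Theorem~\ref{th:main}(ii).

\subsection{One-to-one reductions}

\begin{proof}[Proof of Proposition~\ref{pr:general}]
Let $\varphi$ have size at most $N$.
Replace each variable that occurs more than once by one copy per occurrence, and force the copies to be equal by a cycle of implications.
The new formula has size at most $4N$, and each of its variables occurs at most three times.
A coordinate projection maps its satisfying assignments bijectively onto those of $\varphi$, so it suffices to encode the new formula.

Let $b\ge1$ be an integer and $B$ a power of two with $2bB\ge4N$, both chosen below.
Put $w=3b$.
We use $B$ bands with $k=7$, and assign at most $2b$ variables and at most $2b$ clauses to each band.
For each occurrence of a literal, we introduce a bit that holds its truth value.
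The source of this bit is the band of its variable, and its destination is the band of its clause.
Each band is the source of at most $2w$ bits and the destination of at most $2w$ bits.
Add dummy bits of value $0$ until all these numbers equal $2w$.
The board has three parts.
\begin{enumerate}
\item Each band starts two wires and applies a gate with one vector $(u_1,u_2)$ for each assignment to its variables.
Here $u_1,u_2$ are the values of the two words formed by its outgoing bits.
\item Lemma~\ref{lem:route} delivers every bit to its destination.
\item Each band applies a gate listing all $(-u_1,-u_2)$ such that the bits of $u_1,u_2$ give each of its clauses a true literal.
It then ends both wires.
The list is nonempty, since the all-one words qualify.
\end{enumerate}
The choices in part 1 are exactly the truth assignments.
By Lemma~\ref{lem:gate}, such a choice extends uniquely through part 2.
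It extends through part 3 if and only if the assignment is satisfying, and then uniquely.
The value of a variable is a sum of indicators of one gate in part 1, and so is an affine function of the colors.
Hence the board encodes the formula.

Parts 1 and 3 take $O(2^{3w})$ rounds by \eqref{eq:length}.
Every wire lasts for $O(2^{3w})$ rounds and has $O(1)$ cells in each.
So there is an absolute constant $C\ge11$ such that the board has $11B$ rows, at most $C(B+2^{3w}\log(2B))$ columns, and skewers of length at most $C2^{3w}$.

Now let $b=\lfloor(\log\ell)/20\rfloor$, and let $B$ be the largest power of two not exceeding $m/(2C)$.
Then $2^{3w}=2^{9b}\le\ell^{0.45}$.
For large $c_0$, the board has at most $m$ rows, at most $n/2+Cn^{0.45}\log n\le n$ columns, and skewers of length at most $\ell$.
Moreover $b\ge(\log\ell)/40$ and $B\ge m/(4C)$.
So $2bB\ge4N$ holds whenever $N\le c\,m\log\ell$, where $c=1/(320C)$.

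To reach size exactly $m\times n$, add tiles without wires or gates above and to the right, and cut off the excess rows and columns.
All added circles are fixed by their integers.
By Lemma~\ref{lem:tile}, every old solution extends to the added tiles, and every new solution restricts to an old one.
Since $2^{3w}\le n$, the whole construction takes time $n^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rows}]
We use one band with $k=K+3$ tracks, and thus $K+7$ rows.
Split the variables into $K$ groups of at most $\lceil N/K\rceil$ variables each.
Number the assignments to group $i$ as $u=0,\ldots,D_i-1$, where $D_i\le2^{\lceil N/K\rceil}$.
All lists below are in increasing order of $u$.

For each group, start a wire and apply the gate with vectors $(u)$ to it.
Then process the clauses one at a time, as follows.
\begin{enumerate}
\item Start a {\it clause wire}.
\item For $i=1,\ldots,K$, start a new wire for group $i$.
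Apply the gate with vectors $(-u,\,u,\,\sigma_i(u))$ to the old wire of group $i$, its new wire, and the clause wire.
Here $\sigma_i(u)$ is $1$ if assignment $u$ makes some literal of the clause true, and $0$ otherwise.
End the old wire.
\item Apply the gate with vectors $(-1),\ldots,(-K)$ to the clause wire, and end this wire.
\end{enumerate}
Finally, apply the gate with vectors $(-u)$ to the wire of each group, and end it.
At most $K+2$ data wires and one check wire are present at any time, so $k$ tracks suffice.

By Lemma~\ref{lem:gate}, all gates of group $i$ choose the same assignment $u_i$.
A clause wire then requires $\sum_i\sigma_i(u_i)\in\{1,\ldots,K\}$, which says that the clause is satisfied.
In that case the choice in step 3 is unique.
As before, the variables are sums of indicators, so the board encodes $\varphi$.
Consecutive vectors in each list are at $\ell_1$-distance at most $3$.
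Since $K$ is fixed, \eqref{eq:length} shows that each of the $O(M)$ gates has $O(2^{N/K})$ tiles.
\end{proof}

\subsection{Bounds on the running time}\label{sec:time}

\noindent\textbf{Upper bound (part (i))}

We color the board column by column.
A skewer is {\it open} after column $j$ if it has circles both in columns $\le j$ and in columns $>j$.
An open skewer has a circle in column $j$, so at most $m$ skewers are open.
The {\it profile} of a coloring of the first $j$ columns records the colors of the last two circles so far in each row (or of all of them, if there are fewer), and the number of black circles so far in each open skewer.

Let $n_1,\ldots,n_m$ be the numbers of circles of the open skewers, padded with zeros.
Then $n_i\le\ell+1$ and $\sum_i n_i\le mn$.
The first bound gives $\prod_i(n_i+1)\le(\ell+2)^m$.
The second gives $\prod_i(n_i+1)\le(n+1)^m$ by the inequality of arithmetic and geometric means.
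So there are at most $(4\lambda)^m$ profiles after each column.

A profile determines the colors in columns $j-1$ and $j$, and three consecutive circles of a skewer lie within three consecutive columns.
Hence the profile and a coloring of column $j+1$ suffice to check every constraint whose rightmost circle is in column $j+1$.
They also determine the next profile.
Create an arc between the two profiles for each coloring of column $j+1$ that passes these checks.
Start from the empty profile, and merge all profiles after column $n$ into one sink.

The result is an acyclic digraph with at most $n(8\lambda)^m$ arcs, whose source--sink paths correspond bijectively to the solutions.
We count these paths, truncating all counts at $t+1$.
On a random access machine, this takes $m^{O(1)}$ operations per arc.
This proves (i).

\medskip
\noindent\textbf{Lower bound under ETH (part (ii))}

We first take $t=0$.
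Put $\mu(n)=m(n)\log\ell(n)$, and fix $n_0$ beyond which the inequalities in the definition of admissibility hold.
Then $\mu(n+1)\le4\mu(n)$ for $n\ge n_0$.
Given a 3-CNF formula of size at most $N$, find the least $n\ge n_0$ with $c\mu(n)\ge N$.
For large $N$, we have $\mu(n)\le4N/c$.
Since $\log n=o(\mu(n))$, we also have $n=2^{o(N)}$.
So we can find $n$ and build the board of Proposition~\ref{pr:general} in time $2^{o(N)}$.
An algorithm with running time $O(\ell^{\delta m})=O(2^{\delta\mu(n)})$ would then decide the formula in time $O(2^{4\delta N/c})$.
This contradicts ETH for $\delta=c\eta/4$.

\medskip
\noindent\textbf{Lower bound under SETH (part (iii))}

Again take $t=0$.
Put $K=m-7\ge2$, and assume without loss of generality that $\varepsilon\le1$.
By Proposition~\ref{pr:rows}, an algorithm with running time $O(n^{K-\varepsilon})$ would decide every CNF formula in time $2^{(1-\varepsilon/K)N}(N+M)^{O(1)}$.
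This contradicts SETH.

\medskip
\noindent\textbf{Given solutions ($t\ge1$)}

Add new variables $e_1,\ldots,e_t$ to $\varphi$, and append $e_1\vee\cdots\vee e_t$ to every clause.
Then add the clauses $\overline{e_i}\vee\overline{e_j}$ for $i<j$, and $\overline{e_i}\vee\overline{\xi}$ for every $i$ and every old variable $\xi$.
The satisfying assignments with all $e_i=0$ are those of $\varphi$.
There are exactly $t$ others, in each of which one $e_i$ is the only true variable.
We apply the reductions to the new formula, and supply the $t$ corresponding solutions with the board.
A further solution exists exactly when $\varphi$ is satisfiable.

For (iii), the number of variables grows only by $t$, so the argument above applies.
For (ii), we first shorten the long clauses with auxiliary variables, each constrained to equal the disjunction of two literals.
This preserves the satisfying assignments bijectively and gives a 3-CNF formula of size $O(N)$ for fixed $t$.
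The argument above then applies with a smaller $\delta$.
The proof of Theorem~\ref{th:main} is complete.

\section{Linear Programming Formulation}\label{sec:LP}

The integer program of \cite{TMO} has one 0-1 variable per circle.
Rule (a) is a linear equation, and rules (b)--(d) bound the sum over each consecutive triple between $1$ and $2$.
Its integer hull is $P(I)$.
Theorem~\ref{th:lp} thus measures the cost of strengthening this program until the integrality constraints can be dropped for all linear objective functions.
We now prove it.

\medskip
\noindent\textbf{Upper bound}

We use the standard passage from a dynamic program to a linear program \cite{MRC}.
Consider the unit source--sink flows in the acyclic digraph of Section~\ref{sec:time}.
They are described by equations and one nonnegativity inequality per arc, and they are exactly the convex combinations of source--sink paths.
For each circle, sum the flow over the arcs that color it black.
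This linear map sends each path to its solution, so its image is $P(I)$.
Hence $\xc(P(I))\le n(8\lambda)^m$.

\medskip
\noindent\textbf{Lower bound}

The {\it stable set polytope} of a graph is the convex hull of the incidence vectors of its independent sets.
We use the following result from a recent preprint.

\begin{thm}[Pelleriti and Pokutta {\cite[Main Theorem~4]{PP}}]\label{th:PP}
There are constants $\kappa>0$ and $\Delta\ge1$ such that, for every sufficiently large $N$, some graph with $N$ vertices and maximum degree at most $\Delta$ has a stable set polytope of extension complexity at least $2^{\kappa N}$.
\end{thm}

Let $N=\lfloor(c\,m\log\ell)/\Delta\rfloor$, which is large when $c_0$ is large, and take the graph of Theorem~\ref{th:PP}.
Its independent sets are the satisfying assignments of the formula with one clause $\overline{\xi_u}\vee\overline{\xi_v}$ for each edge $uv$.
This formula has size at most $\Delta N\le c\,m\log\ell$.
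By Proposition~\ref{pr:general}, it is encoded by a full $m\times n$ board $I$ with skewers of length at most $\ell$.
The stable set polytope is therefore an affine image of $P(I)$.
Extension complexity does not increase under affine maps, so
\[
\xc(P(I))\ \ge\ 2^{\kappa N}\ \ge\ \ell^{\gamma m},\qquad\text{where }\gamma=\frac{\kappa c}{2\Delta}.
\]
Taking $m=\ell=n$ here, and using $\lambda\le n+1$ in the upper bound, gives the statement for square boards.
This completes the proof of Theorem~\ref{th:lp}.

Theorem~\ref{th:PP} is not used anywhere else in this paper.
If it is replaced by the earlier bound $2^{\Omega(N/\log N)}$ of G\"o\"os, Jain, and Watson \cite{GJW}, the same argument loses a factor $\log(m\log\ell)$ in the exponent.

\end{document}
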